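# Heterogeneous Multi-agent Multi-armed Bandits with Departing Agents: A Fourth-Root Law for Low-Rank Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $M$ agents that play the same $K$ arms for $T$ rounds and communicate over random graphs drawn from a stochastic block model. Each agent seeks its own best arm. The matrix of mean rewards has rank at most $r$, which covers $r$ unknown clusters and their mixtures. Up to $Q$ agents may leave, at times that depend on the play so far.

We show that departures raise the minimax regret polynomially, and we identify the exponent. For $M\le K$, we give an algorithm with total regret $\tilde O(r^{3/2}(1+Q)^{1/4}\sqrt{KMT})$, plus an additive network term. It needs no separation, incoherence or conditioning assumption. Conversely, for every large fixed $r$ and polynomially long horizons, every algorithm suffers $\Omega_r((1+Q)^{1/4-O(r^{-1/3})}\sqrt{KMT})$. The lower bound uses only agents that leave after playing a particular arm too often.

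It follows that low-rank contextual bandits with $S$ adaptively chosen contexts, $S$ arms and $N$ steps can force regret $S^{3/4-O(r^{-1/3})}\sqrt N$. The parameter-counting rate $\sqrt{SN}$ is therefore unattainable, even at constant rank.

## 1 Introduction

In a multi-agent multi-armed bandit (MA-MAB), agents share observations to reduce the cost of exploration. Identical agents can divide this cost among themselves. Unrelated agents, each seeking its own best arm, cannot. Xu et al. [1] proposed studying the range in between, using clusters induced by a stochastic block model. Their aim was a regret that scales with the amount of latent structure rather than with the number of agents. For unknown clusters, their guarantee requires enough separation to recover the clusters exactly.

The target in [1] is the arm that is best on average. For that target, Liu et al. [2] have since obtained the centralized regret plus network terms for arbitrary heterogeneous means. The statistical cost of heterogeneity arises when each agent must find its *own* best arm, and we adopt that objective.

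For this objective, parameter counting suggests a clear goal. A rank-$r$ matrix has $O(r(M+K))$ parameters, so one hopes to replace $MK$ by $\mathrm{poly}(r)(M+K)$ under the square root of the regret. Lee et al. [3] achieved this for clusters with i.i.d. arrivals. They left open both the extension to low rank and the extension to adversarial arrivals.

The second extension matters because participation responds to the algorithm: users who are repeatedly shown the same item may stop coming. Such behavior does not weaken the guarantee of agents that learn separately. A cooperative algorithm, however, relies on some agents to finish experiments on behalf of others.

We therefore ask: *How much can agents gain from unknown shared structure when they are free to leave?*

### 1.1 Main Contributions

First, we prove that departures destroy the parameter-counting rate (Theorem 6). The lower bound holds at constant rank, with instantaneous communication. Its departure rule is deterministic, ignores rewards, and depends only on the agent's own pulls. In particular, the two extensions proposed in [3] cannot hold together against an adaptive adversary (Corollary 7).

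Second, we give an algorithm whose dependence on $Q$ matches this lower bound as the rank grows (Theorem 5). It tolerates an adversary that sees the entire past and removes any $Q$ agents. It treats the arm on which an agent left as an unreliable warning, and decodes these warnings using a small family of sets that contain the hidden errors of a low-rank estimate. At $Q=0$ it attains the parameter-counting rate, so the loss is caused by departures alone.

**Table 1.** Results for $M\le K$, omitting the additive network term.

| Departures | Thm. | Assumption | Regret divided by $\sqrt{KMT}$ |
|---|---|---|---|
| At most $Q$, fully adaptive | 5 | rank $\le r$ | $\tilde O(r^{3/2}+r^{3/4}Q^{1/4})$ |
| At most $Q$, decided by own pulls | 6 | rank $\le d(d+2)^2+2$, $d\ge4$, $T\ge(MK)^6$ | $\Omega_d\big((1+Q)^{\frac14-\frac1{d+1}}\big)$ |

Thus, for $M=O(K)$, the smallest exponent of $Q$ valid for every fixed rank is $1/4$. These results are statistical. Our algorithm uses exhaustive search and does not run in polynomial time.

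**Paper Organization.** Sections 2–4 give related work, the model and its motivation. Section 5 reduces regret to matrix completion. Sections 6 and 7 present the upper and lower bounds, and Section 8 concludes. Full proofs are in the appendices.

## 2 Related Work

**Heterogeneous cooperative MA-MAB.** The papers [1, 2, 4] study the average-best arm on random graphs, with a fixed population. We use their communication model, but our objective differs and the regret bounds are not directly comparable.

**Bandits with clusters of agents.** Online clustering of bandits [5] relies on separation between clusters. Pal et al. [6] obtain the parameter-counting rate under incoherence-type conditions. With $S$ i.i.d. contexts in $r$ clusters, Lee et al. [3] obtain $\tilde O(\sqrt{r^3(S+K)N})$ over $N$ steps without such conditions. Lu and Zhang [7] address the optimal rate for that model.

**Low-rank bandits.** Jain and Pal [8] study our model with a central server and no departures. They obtain rate $\sqrt T$ at rank one and $T^{2/3}$ at higher rank. Jedra et al. [9] obtain $\tilde O(r^{5/4}(S+K)^{3/4}\sqrt N)$ for i.i.d. contexts. Both assume incoherent, well-conditioned matrices.

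**Departures and erasures.** Departing users appear in [10], where the goal is to retain them. We use the usual regret for adaptively chosen contexts. Our adversary is closer to the online-erasure adversary of property testing [11].

**Techniques.** The hard instance is a product of Ruzsa–Szemerédi graphs [12] based on Behrend's convexity argument [13]. Its analysis uses the second-moment method for combinatorial testing [14]. The upper bound borrows fingerprints and containers from Kleitman and Winston [15], a leave-one-out leverage argument from Cohen et al. [16], and a multiplicative update in the style of Winnow [17]. Sampling at several precisions also appears in [3].

## 3 Problem Formulation

There are $M$ agents and $K\ge2$ arms. When agent $u$ pulls arm $a$, it receives an independent reward from a fixed $1$-sub-Gaussian distribution with mean $\mu(u,a)\in[0,1]$. We identify agents with rows of $\mu$ and call a pair $(u,a)$ an *entry*.

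**Definition 1 (Stochastic Block Models).** Each agent sits at a node, and the nodes are partitioned into blocks. In every round, each pair of nodes is linked independently, with a probability determined by their blocks. Linked nodes exchange arbitrary messages. The blocks and probabilities are unknown. We write $\tau$ for the expected time for every node to hear from every other node by flooding.

The time $\tau$ is finite whenever the pairs with positive probability form a connected graph. If all probabilities are at least $q$, then $\tau\le1+(1+2\ln M)/q$.

**Definition 2 (Degree of Heterogeneity).** The heterogeneity is at most $r$ if $\operatorname{rank}\mu\le r$. We take $1\le r\le\min\{M,K\}$.

The $C$-cluster rewards of [1] have rank at most $C$. We assume no relation between the rewards and the blocks.

**Definition 3 (Departures).** After each round, an adversary that knows $\mu$ and the entire past may permanently remove agents, at most $Q\le M$ in total. A removed agent pulls no more arms. Its node continues to report and relay messages.

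Let $a_u^t$ be the arm pulled by $u$ in round $t$. The total regret is
$$R_T=\mathbb E\sum_{t=1}^T\ \sum_{u\text{ present at }t}\Big(\max_a\mu(u,a)-\mu(u,a_u^t)\Big).$$
Algorithms know $M,K,T$ and the upper bounds $r,Q$. The choice $Q=M$ is always valid. The notation $\tilde O$ hides a fixed power of $\log(2MKT)$.

## 4 Real-world Applications

**Recommendation.** Users are agents, items are arms, and preferences are modeled by a few latent factors. A user may quit after too many exposures to one item. This is the departure rule in our lower bound.

**Content placement.** Edge servers test caching policies for client populations whose demands mix a few common patterns. A population may move to another provider during a test while its server stays online.

## 5 Warm-up: From Completion to Regret

If $M>K$, we split the agents into $\lceil M/K\rceil$ groups of size at most $K$ and treat the groups separately. Until Theorem 5, we therefore assume $Q\le M\le K$. Put $\Lambda=\lceil50\ln(2MKT)\rceil$, using the original value of $M$.

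### 5.1 Algorithm

**Queries.** To query $e=(u,a)$ at dyadic precision $\gamma$, agent $u$ pulls $a$ for $\lceil8\Lambda/\gamma^2\rceil$ rounds. The answer $\tilde\mu_\gamma(e)$ is the average of the *first* $\lceil8\Lambda/\gamma^2\rceil$ rewards ever obtained from $e$. The query is *interrupted* if the agent leaves before finishing it.

**Batches.** In a batch, each agent performs queries in sequence and makes each random choice only when it is needed. Its node then floods a report, including any interrupted query. An agent starts the next batch once it has all reports, and plays any active arm while waiting. The *length* of a batch is the largest number of query pulls made by one agent. A common random choice is made by one node and flooded in an extra batch.

**Completion.** A completion routine receives a set of active arms for each agent, a dyadic accuracy $\varepsilon$ and an integer $L\ge1$. It queries only active entries and returns estimates for them. It may *abandon* an agent. An agent is *spoiled* if it is abandoned, or if it stays and one of its estimates has error above $\varepsilon$.

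The routine has *cost* $\kappa\ge1$ if it uses $\tilde O(\kappa)$ batches and, with high probability:

- their total length is $\tilde O(L/\varepsilon^2)$;
- it spoils $\tilde O(\kappa K/L)$ agents.

Here "with high probability" means outside an event of probability $\tilde O(MK)e^{-\Lambda}$.

> **Algorithm 1: Elimination.** Initially all arms are active. For $\ell=1,2,\dots$, put $\varepsilon_\ell=2^{-\ell}$ and $L_\ell=\lfloor\varepsilon_\ell\sqrt{\kappa KT/M}\rfloor$.
>
> 1. If $L_\ell=0$, play active arms until the end.
> 2. Otherwise run the completion routine with $(\varepsilon_\ell,L_\ell)$. Each agent keeps the active arms whose estimates are within $2\varepsilon_\ell$ of its best estimate.

### 5.2 Regret Analysis

**Lemma 1.** *With a routine of cost $\kappa\le2K^3$, Algorithm 1 has $R_T=\tilde O(\sqrt{\kappa KMT}+\kappa M\tau)$.*

*Proof sketch.* Phase $\ell$ costs $\tilde O(ML_\ell/\varepsilon_\ell)$ in exploration and $\tilde O(\kappa K\varepsilon_\ell T/L_\ell)$ through spoiled agents. The choice of $L_\ell$ balances the two. See Appendix A.2. ∎

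## 6 Heterogeneous – Upper Bound with Departures

A low-rank fit can be accurate on average and still miss one excellent arm in every row. We locate such errors by repeatedly halving the set of entries that may contain them.

### 6.1 Algorithm

Let $\sigma$ be the largest power of two not exceeding $\varepsilon/(12\sqrt\Lambda)$. Let $\Gamma$ be the set of multiples of $2^{-2\Lambda}$ in $[-1,1]$, and put
$$\mathcal N=\{XY^\top:X\in\Gamma^{M\times r},\ Y\in\Gamma^{K\times r}\}.$$

**Outer loop.** Initially all active entries are unresolved and $D=K$. While $D>L$, let $U$ be the set of present, non-abandoned agents with more than $D/2$ unresolved entries. If $U$ is empty, set $D\leftarrow\lfloor D/2\rfloor$. Otherwise run Algorithm 2 on the unresolved entries $\Omega$ of $U$. When $D\le L$, query all remaining entries at precision $\varepsilon$ and use the answers as estimates.

Within Algorithm 2, *deferring* an entry removes it from $\Omega$ and leaves it unresolved. Abandoning an agent gives its unresolved entries the estimate $0$. Rows that leave or are abandoned are removed from $\Omega$. The number $|U|$ always refers to the input set.

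**Surveys.** Consider a set with at most $D'\ge L$ entries per row. Put $\theta=L/D'$, and let $j_0$ be the least integer with $4^{j_0}\ge L$. For each entry and each $0\le j\le j_0$, a *$D'$-survey* makes a query at precision $\sigma2^{-j}/4$, independently with probability $\theta4^{-j}$.

A completed query *contradicts* a matrix $\nu$ if its answer differs from the corresponding entry of $\nu$ by more than $\sigma2^{-j}/2$. The *score* of a set of entries is the number of its queries that contradict $\nu$ or are interrupted.

**Scans.** In a *scan of size $k$*, each agent arranges its entries of $\Omega$ in $D$ slots, some possibly empty. It draws $k$ slots independently and uniformly, and queries their entries at precision $\varepsilon/4$. A *hit* is a completed query whose answer differs from $\nu$ by more than $\varepsilon/2$. An *alarm* is a hit or an interrupted query.

**Containers.** Algorithm 2 splits the columns of $\Omega$ into *pieces*. We write $u\in g$ if piece $g$ has an entry in row $u$. Given $n\ge1$, a set $G$ of at most $n$ pieces and vectors $z=(z_g)_{g\in G}$ in $\Gamma^{2r}$, define
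$$A_u=\frac{\sigma^2}{2r}I+\sum_{g\in G:\,u\in g}z_gz_g^\top,\qquad h_g(y)=\sum_{u\in g}\min\{1,y^\top A_u^{-1}y\},\qquad H=\frac{128r|U|}{n}.$$
The *container* $Z_n(G,z)$ consists of the entries $(u,g)$ for which some $y\in\Gamma^{2r}$ satisfies both $h_g(y)\le H$ and $y^\top A_u^{-1}y\ge1$.

> **Algorithm 2: Reduce.**
>
> **Step 0 (Split).** If $|U|D<K$, abandon $U$ and stop. Otherwise split the columns of $\Omega$ into at most $2K$ pieces, each with at most $\lceil|U|D/K\rceil$ entries.
>
> **Step 1 (Fit).** Run a $D$-survey of $\Omega$. Choose $\nu\in\mathcal N$ that no completed query contradicts, or any $\nu\in\mathcal N$ if there is none.
>
> **Step 2 (Remove heavy pieces).** Run another $D$-survey. Defer the $\lfloor K/32\rfloor$ pieces of highest score, or all pieces if there are fewer. From now on, pieces and containers refer to $\Omega$ as it stands at the end of this step.
>
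> **Step 3 (Use completed queries).** Put $n_1=\lceil2^{19}\Lambda r^2K/D\rceil$ and $\lambda_1=\Lambda(6rn_1+Q)$. Repeat $8\Lambda$ times:
>
> - (a) Run a scan of size $L$. Let $W$ be the multiset of hits in rows that finish it. Draw $n_1$ elements of $W$ independently and uniformly, and let $G$ be the set of their pieces. If $W$ is empty, let $G=\emptyset$.
> - (b) Abandon rows with more than $L$ entries in the pieces of $G$. Run an $L$-survey of the other rows' entries in these pieces. Abandon rows with a contradiction.
> - (c) Choose $z$ to maximize the number of elements of $W$ that lie in remaining rows and in $Z_{n_1}(G,z)$. Defer this container.
>
> **Step 4 (Use interrupted queries).** Skip this step if $QD\le r^3K$. Otherwise put
> $$n_2=\lceil\sqrt{rQ}\rceil,\quad J=80r\Lambda^2n_2,\quad\eta=\frac{2^{17}\Lambda r^2K}{n_2D},\quad s=\Lambda+\frac{192\eta\lambda_1}{J}.$$
> If $L<J$, abandon $U$ and stop. An *expert* is a union of at most $\Lambda$ containers $Z_{n_2}(G,z)$. Give every expert weight $1$. For $i=1,\dots,J$:
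>
> - (a) Let $V_i$ be the set of entries covered by at least an $\eta$ fraction of the total weight.
> - (b) Run a scan of size $\lfloor L/J\rfloor$.
> - (c) Multiply the weight of each expert $Z$ by $1+\min\{1,N_i(Z)/s\}$, where $N_i(Z)$ counts this scan's alarms in $Z\setminus V_i$.
>
> Defer the entries that belong to at least $J/4$ of the sets $V_i$.
>
> **Step 5.** Resolve each entry $e$ remaining in $\Omega$ with the estimate $\nu(e)$.

Each survey and each scan is one batch.

### 6.2 Regret Analyses

Appendix A.1 fixes a rounding $\bar\mu\in\mathcal N$ of $\mu$ and conditions on the event that all answers are accurate. For $\nu\in\mathcal N$, write
$$E=\bar\mu-\nu,\qquad E(u,g)=\langle x_u,y_g\rangle\ \text{ with }x_u,y_g\in\Gamma^{2r},\qquad\mathcal E(S)=\sum_{e\in S}\min\{1,E(e)^2/\sigma^2\}.$$
Each piece inherits the vector $y_g$ of its column.

**Lemma 2 (Surveys).** *Fix $\nu$, a number $\lambda>0$ and a subset $S$ of the entries of a $D'$-survey. Let $S^+\subseteq S$ be the part in rows that finish the survey. With probability at least $1-2e^{-\lambda}$:*

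- *(a) $\theta\,\mathcal E(S^+)\le8\,\mathrm{score}(S)+8\lambda+|S|/D'$;*
- *(b) at most $44\theta\,\mathcal E(S)+\lambda$ queries in $S$ contradict $\nu$.*

*With high probability, the survey has length $O(\Lambda^3L/\varepsilon^2)$.*

Call an entry $e$ *bad* if $|\tilde\mu_{\varepsilon/4}(e)-\nu(e)|>\varepsilon/2$. Call row $u$ *$G$-clean* if $\sum_{g\in G:\,u\in g}E(u,g)^2\le(8\Lambda+1)\sigma^2$. Write $y_G=(y_g)_{g\in G}$.

**Lemma 3 (Containers).**

- *(a) There are at most $e^{5r\Lambda n}$ pairs $(G,z)$, and each satisfies $|Z_n(G,z)|\le2^{12}r^2K|U|/n$.*
- *(b) Let $P$ be any distribution on bad entries, and let $G$ consist of the pieces of $n$ independent draws from $P$. The entries in $G$-clean rows outside $Z_n(G,y_G)$ have expected $P$-measure at most $1/32$.*

**Proposition 4.** *The routine of Section 6.1 has cost $\kappa=r^3+r^{3/2}\sqrt Q$.*

*Proof sketch.* Step 3 reduces the number of bad entries to $\tilde O((r^3K+QD)/L)$. Beyond that point, departures can conceal every hit. However, a concealed hit is still an alarm. In Step 4, learning containers with parameter $n$ takes about $rn$ useful alarms. The other alarms obstruct this in proportion to the container density $r^2K/(nD)$. Balancing the two costs at $D=K$ gives $n\approx\sqrt{rQ}$. See Appendix B.1. ∎

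**Theorem 5.** *For all $M,K,T$, put $\kappa=r^3+r^{3/2}\sqrt{\min\{Q,K\}}$. For every $\mu$ of rank at most $r$ and every adversary that removes at most $Q$ agents, the algorithm satisfies*
$$R_T=\tilde O\Big(\sqrt{\kappa\,(M+K)MT}+\kappa M\tau\Big).$$

*Proof.* For $M\le K$, combine Lemma 1 with Proposition 4. For $M>K$, there are at most $2M/K$ groups. Each has at most $K$ agents and at most $\min\{Q,K\}$ departures. Add their bounds. ∎

**Discussion on the assumption.** The graph enters only through the additive term. Edge probabilities may be arbitrarily small, and clusters never need to be recovered.

## 7 Heterogeneous – Lower Bound with Departures

### 7.1 Construction

Fix integers $d\ge4$ and $n\ge1$. The parameters $n$, $n_0$ and $\varepsilon$ are chosen in Appendix B.2. Define
$$I_k=[kn]^d\times[kdn^2]\subset\mathbb Z^{d+1}\quad(k=1,2,3),\qquad p(b)=(b,\|b\|^2)\in I_1\quad(b\in[n]^d).$$
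For $\alpha=(\alpha',\alpha'')$ and $\beta=(\beta',\beta'')$ in $\mathbb Z^d\times\mathbb Z$, put $\varphi(\alpha,\beta)=\|\beta'-\alpha'\|^2-2(\beta''-\alpha'')$. The parallelogram law gives
$$\beta-\alpha=p(b)+p(\tilde b)\quad\Longrightarrow\quad\varphi(\alpha,\beta)=-\|b-\tilde b\|^2.\tag{1}$$

**Types and baseline.** Agent types are tuples $\alpha=(\alpha_1,\dots,\alpha_d)\in I_1^d$, and arm types are tuples $\beta\in I_3^d$. Reserve one *safe* arm. Designate $s_1=\lfloor M/|I_1|^d\rfloor$ agents of each type and $s_2=\lfloor(K-1)/|I_3|^d\rfloor$ arms of each type. Leftover agents and arms receive arbitrary types.

Let $\Phi(\alpha,\beta)=\sum_{i=1}^d\varphi(\alpha_i,\beta_i)^2$. This is an integer between $0$ and $F=225d^3n^4$. The baseline matrix $\mu_0$ equals $\frac12+\varepsilon$ on the safe arm, and $\frac12-\Phi(\alpha,\beta)/(2F)$ on entries with types $(\alpha,\beta)$. All rewards are Gaussian with variance one.

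**Links and departures.** A *link* is a pair $e=(\alpha,b)$ with $\alpha\in I_1^d$ and $b=(b_1,\dots,b_d)\in([n]^d)^d$. Let $\mathcal L$ be the set of links. The arm type $\beta$ of $e$ is given by $\beta_i=\alpha_i+2p(b_i)$, so $\Phi(\alpha,\beta)=0$.

The *cell* of $e$ consists of the $s_1s_2$ entries between designated agents of type $\alpha$ and designated arms of type $\beta$. Different links have disjoint cells. Choose a *trigger* $(u_e,a_e)$ uniformly and independently in every cell. An agent leaves as soon as it has pulled one of its triggers $n_0$ times.

**Hidden good arms.** Give each sequence $(b_1,\dots,b_{i-1})$, $1\le i\le d$, an independent uniform label in $I_2$. Let $\pi$ be the set of links $(\alpha,b)$ such that, for every $i$, the label of $(b_1,\dots,b_{i-1})$ equals $\alpha_i+p(b_i)$. Define
$$\mu_\pi(u,a)=\mu_0(u,a)+2\varepsilon\cdot\mathbf 1\{u=u_e\text{ for some }e\in\pi\}\cdot\mathbf 1\{a=a_e\text{ for some }e\in\pi\}.$$

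As a matrix, $\varphi$ has rank at most $d+2$, so $\Phi$ has rank at most $d(d+2)^2$. The constant terms and the safe arm together add rank one, as does the perturbation. Hence $\mu_0$ and $\mu_\pi$ have rank at most
$$r_d=d(d+2)^2+2.$$

### 7.2 Analyses

**Theorem 6.** *For each $d\ge4$ there is $c_d>0$ with the following property. Let $0\le Q\le M$ and $T\ge(MK)^6$. For every algorithm, there are a matrix of rank at most $r_d$ and a rule removing at most $Q$ agents such that*
$$R_T\ge c_d\,\big(1+\min\{Q,K\}\big)^{\frac14-\frac1{d+1}}\sqrt{KMT}.$$
*Each agent's departure is a deterministic function of its own pulls. The bound holds even for a central controller that serves agents one at a time within each round and sees each reward immediately.*

*Proof sketch.* Ignoring small powers, there are $Q$ triggers, and $\sqrt Q$ of them are good. Departures prevent any trigger from being measured accurately. Two independent choices of $\pi$ overlap very little, so pooling the measurements does not reveal the good triggers either. The controller can ignore them, at cost $\sqrt Q\,\varepsilon T$. Alternatively, it can search most cells until their agents leave, at cost $MK/\varepsilon$. We choose $\varepsilon$ to equalize these costs. See Appendix B.2. ∎

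**Corollary 7 (Adaptive contexts).** *Consider contextual bandits with $S\ge2$ contexts, $S$ arms and a mean matrix of rank at most $r_d$. Suppose contexts may depend on past actions. For every multiple $N\ge S^{13}$ of $S-1$, the minimax regret over $N$ steps is at least*
$$c_d\,S^{\frac34-\frac1{d+1}}\sqrt N.$$

*Proof.* Apply Theorem 6 with $M=Q=S-1$, $K=S$ and $T=N/M$. Present the agents cyclically as contexts. Replace each departed agent by one extra context whose means are all zero. ∎

**Discussion on the regret.** Already $d=4$ gives rank $146$ and a loss of $S^{1/20}$. Hence no bound $f(r)\sqrt{(S+K)N}\,\mathrm{polylog}(SKN)$ holds against adaptive contexts, for any function $f$.

Cooperation nevertheless remains valuable. Take $M=K$ and fixed rank, and omit logarithms and the network term. Separate learning costs $M^{3/2}\sqrt T$. Our algorithm costs $M^{5/4}\sqrt T$ with unrestricted departures, and $M\sqrt T$ with none.

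## 8 Conclusion and Future Work

For low-rank MA-MAB with $M=O(K)$, allowing $Q$ adaptive departures costs a factor $(1+Q)^{1/4}$, and no smaller exponent works for all fixed ranks. The number of parameters therefore does not determine the value of cooperation once participation responds to the algorithm.

Several questions remain open. Our bounds do not match for $M\gg K$, and they do not determine the exact exponent at a given rank. The lower bound requires a long polynomial horizon. The upper bound covers permanent departures, but not agents that pause and return. We also do not know an efficient algorithm with these guarantees.

## A Proof of Lemmas

### A.1 Conventions

**Concentration.** Suppose Bernoulli variables are revealed sequentially. Let $X$ be their sum and $x$ the sum of their conditional means. Both processes $\exp(\pm X-(e^{\pm1}-1)x)$ are supermartingales. Hence, with probability at least $1-2e^{-\lambda}$,
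$$x/2-\lambda\le X\le2x+\lambda.\tag{2}$$
We take $\lambda=\Lambda$ unless stated otherwise.

**Answers.** Every precision used lies in $[2^{-\Lambda},1]$, because $\varepsilon\ge(2K^4T)^{-1/2}$ and surveys are run only when $L<K$. Draw the reward sequence of every entry in advance. By sub-Gaussian concentration, with high probability $|\tilde\mu_\gamma(e)-\mu(e)|\le\gamma/2$ for all entries and all these precisions.

Fix reward sequences with this property. Answers are now deterministic, so badness is defined even for entries that are never queried. Each fresh random choice of the algorithm remains independent of the past.

**Rounding.** Choose a maximum-volume basis among the rows of $\mu$. By Cramer's rule, $\mu=XY^\top$ for factors with $r$ columns and entries in $[-1,1]$. Rounding the factors to $\Gamma$ gives $\bar\mu\in\mathcal N$ with entrywise error at most $r2^{-2\Lambda}\le2^{-\Lambda-1}$. Thus
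$$|\tilde\mu_\gamma(e)-\bar\mu(e)|\le\gamma.\tag{3}$$
Also $|\Gamma|\le e^{2\Lambda}$, and so $|\mathcal N|\le e^{4\Lambda rK}$.

### A.2 Proof of Lemma 1

Suppose an agent is not spoiled before phase $\ell$. By induction, its optimal arm is still active, and all its active arms have gap at most $8\varepsilon_\ell$. Active sets only shrink. Hence an agent first spoiled in phase $\ell$ loses at most $8\varepsilon_\ell T$ afterwards.

Once the last report of a batch is issued, all nodes receive all reports after a further delay of expectation at most $\tau$. This holds because future graphs are independent of the past. An agent's time in phase $\ell$ is at most the total length of that phase's batches, plus their delays and the preceding delay. There are $O(\Lambda)$ phases, so delays contribute $\tilde O(\kappa M\tau)$ to the regret.

The remaining cost charged to phase $\ell$ is
$$\tilde O\Big(M\varepsilon_\ell\frac{L_\ell}{\varepsilon_\ell^2}+\frac{\kappa K}{L_\ell}\varepsilon_\ell T\Big)=\tilde O(\sqrt{\kappa KMT}).$$
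When $L_\ell=0$, we have $\varepsilon_\ell<\sqrt{M/(\kappa KT)}$. Unspoiled agents then lose at most $8\varepsilon_\ell MT\le8\sqrt{KMT}$ in total. Failure events contribute $\tilde O(MK)e^{-\Lambda}MT=O(1)$. ∎

### A.3 Proof of Lemma 2

Call $(e,j)$ *marked* if its query would contradict $\nu$ when completed. Put $v=|E(e)|/\sigma$. By (3), the pair is marked if $v\ge2^{-j}$, and it is marked only if $v>2^{-j}/4$. Therefore
$$\tfrac14\big(\min\{1,v^2\}-1/L\big)\le\sum_{j:\,(e,j)\text{ marked}}4^{-j}\le22\min\{1,v^2\}.$$
For the left inequality, use the least $j\ge0$ with $2^{-j}\le v$ when $v\ge2^{-j_0}$. Otherwise the left side is negative. The right inequality is a geometric sum.

Apply (2) to the coins actually flipped for marked pairs in $S$. Their sum $X$ lies between the number of contradictions and the score. Every row that finishes flips all its coins, so on every sample path
$$\tfrac14\big(\theta\,\mathcal E(S^+)-|S|/D'\big)\le x\le22\theta\,\mathcal E(S).$$
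This gives (a) and (b).

By (2), each agent makes at most $2L4^{-j}+\Lambda$ queries at level $j$, with high probability. Each takes $O(\Lambda4^j/\sigma^2)$ pulls. Summing over $j\le j_0$ and using $4^{j_0}<4L$ gives the length. ∎

### A.4 Proof of Lemma 3

**(a)** The number of pairs is at most $(2K+1)^n|\Gamma|^{2rn}\le e^{5r\Lambda n}$.

If $H<1$, the container is empty. Otherwise fix a piece, and suppose $k$ of its rows belong to the container. Keep each of these rows independently with probability $1/(2H)$. Let $\Sigma$ be the sum of $A_v^{-1}$ over the kept rows $v$.

Consider a kept row $u$, and let $y$ witness its membership. The sum of $\min\{1,y^\top A_v^{-1}y\}$ over the other kept rows has expectation at most $1/2$. With probability at least $1/2$, this sum is below $1$, so none of its terms is truncated. In that case $y^\top A_u^{-1}y\ge\frac12y^\top\Sigma y$, which implies $\operatorname{tr}(\Sigma^{-1}A_u^{-1})\ge\frac12$.

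These traces sum to at most $2r$ over the kept rows. Taking expectations gives $k/(8H)\le2r$. Summing $k\le16rH$ over at most $2K$ pieces proves (a).

**(b)** Let $(u,g)$ be a bad entry in a $G$-clean row, and take $z=y_G$. By (3), $|E(u,g)|>\varepsilon/4$. On the other hand,
$$x_u^\top A_ux_u\le\sigma^2+(8\Lambda+1)\sigma^2\le9\Lambda\sigma^2\le\varepsilon^2/16.$$
Thus $g\notin G$, and Cauchy–Schwarz gives $y_g^\top A_u^{-1}y_g\ge1$. The entry can therefore lie outside the container only if $g\notin G$ and $h_g(y_g)>H$.

Draw $n+1$ independent entries from $P$, with pieces $g_1,\dots,g_{n+1}$. Let $\bar A_u$ be built from the set of all these pieces, and let $A_u^{(i)}$ be built with draw $i$ omitted. Suppose $g_i$ occurs only once and contains $u$. With $w=y_{g_i}^\top(A_u^{(i)})^{-1}y_{g_i}$, the Sherman–Morrison formula gives
$$y_{g_i}^\top\bar A_u^{-1}y_{g_i}=\frac w{1+w}\ge\tfrac12\min\{1,w\}.$$
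For fixed $u$, the left sides sum to at most $2r$ over such $i$. Sum over $u$ and use exchangeability. For the piece $g$ of a fresh draw, we obtain
$$\mathbb E\big[\mathbf 1\{g\notin G\}\,h_g(y_g)\big]\le\frac{4r|U|}{n+1}\le\frac H{32}.$$
Markov's inequality proves (b). ∎

## B Proof of Theorems

### B.1 Proof of Proposition 4

**Number of calls.** Past Step 0, every piece has at most $\min\{D,2|U|D/K\}$ entries. We count the deferred entries.

- Step 2 defers at most $|U|D/16$.
- Step 3 defers at most $8\Lambda\cdot2^{12}r^2K|U|/n_1\le|U|D/16$, by Lemma 3(a).
- In Step 4, each expert has at most $\eta|U|D/32$ entries. Hence $|V_i|\le|U|D/32$, and at most $|U|D/8$ entries are deferred.

At most $|U|D/4$ entries stay unresolved. So fewer than half the rows of $U$ still have more than $D/2$ of them, and the outer loop makes $O(\Lambda^2)$ calls.

Each call uses $\tilde O(1+r^{3/2}\sqrt Q)$ batches, of total length $\tilde O(L/\varepsilon^2)$. The final direct queries obey the same length bound and are accurate.

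It remains to show that one call spoils $\tilde O(\kappa K/L)$ agents. Step 0 abandons fewer than $K/L$. If $e$ is not bad, then $|\mu(e)-\nu(e)|\le\varepsilon$. We therefore count the other abandoned rows and the rows that retain a bad entry at Step 5.

**Steps 1 and 2.** By (3), no query contradicts $\bar\mu$, so an uncontradicted $\nu$ exists. Its score in Step 1 counts only interruptions and is at most $M\le K$. Apply Lemma 2(a) with $\lambda=5\Lambda rK$ and take a union bound over $\mathcal N$. On the rows that finish Step 1,
$$(L/D)\,\mathcal E(\Omega)=O(\Lambda rK).$$

By Lemma 2(b), the total score in Step 2 is $O(\Lambda rK)$, including interruptions. Every piece that is not deferred thus has score $O(\Lambda r)$. Applying Lemma 2(a) to each piece gives, at the end of Step 2,
$$\mathcal E(g)=O(\Lambda rD/L)\quad\text{for every remaining piece }g.\tag{4}$$
A row that is not $G$-clean contributes at least $1$ to $\sum_{g\in G}\mathcal E(g)$. Consequently, for every $G$,
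$$\#\{\text{rows that are not }G\text{-clean}\}=O(|G|\Lambda rD/L).\tag{5}$$

**Step 3: abandoned rows.** In one iteration, at most $n_1D/L$ rows have more than $L$ entries in the pieces of $G$. By (4) and Lemma 2(b), the survey produces $O(n_1\Lambda rD/L+\Lambda)$ contradictions. Both quantities are $\tilde O(r^3K/L)$.

Every row that remains is $G$-clean. Indeed, this survey has $\theta=1$, so level $0$ queries every surveyed entry of the row. The absence of a contradiction gives $|E|<\sigma$ on these entries, so there is no truncation in $\mathcal E$. Lemma 2(a) then bounds their value of $\mathcal E$ by $8\Lambda+1$.

**Step 3: progress.** Let $B$ be the set of bad entries in $\Omega$ at the start of an iteration, and put $\xi=|B|L/D$. For the analysis, draw in advance all slots of the scan and the survey coins of all entries. They stay hidden from the adversary until used. Let $\mathcal W$ be the multiset of draws that land in $B$, including draws never executed. By (2), $|\mathcal W|\le2\xi+\Lambda$.

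Given the survey coins, the set of rows that would be abandoned in (b) if nobody left depends only on $G$. For a pair $(G,z)$ and a set $O$ of at most $Q$ rows, obtain $B(G,z,O)$ from $B$ by deleting those rows, the rows in $O$, and $Z_{n_1}(G,z)$.

There are at most $e^{\Lambda(5rn_1+Q)}\le e^{\lambda_1-\Lambda}$ such triples, and their sets do not depend on the scan. By (2) and a union bound, all triples satisfy
$$|B(G,z,O)|\,L/D\le2\,|\mathcal W\cap B(G,z,O)|+2\lambda_1.\tag{6}$$
The bad set at the end of the iteration is one of these sets, with $O$ the rows that actually left. Every draw in that set belongs to $W$.

Call the iteration *successful* if at most $|W|/16$ elements of $W$ lie in $G$-clean rows outside $Z_{n_1}(G,y_G)$. By Lemma 3(b) and Markov's inequality, this has conditional probability at least $1/2$.

The remaining rows are clean, and the chosen $z$ does at least as well on them as $y_G$. After a successful iteration, (6) therefore gives
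$$\xi_{\rm new}\le(2\xi+\Lambda)/8+2\lambda_1\le\xi/4+3\lambda_1.$$
The quantity $\xi$ never increases and starts below $MK$. By (2), at least $\Lambda$ of the $8\Lambda$ iterations succeed. After Step 3,
$$|B|\,L/D\le5\lambda_1.\tag{7}$$
If $QD\le r^3K$, this gives $|B|=\tilde O(r^3K/L)$, as required.

**Step 4: a good expert.** Now suppose $QD>r^3K$, so that $\lambda_1=O(\Lambda^2Q)$. If $L<J$, the number of abandoned rows is at most $K\le KJ/L=\tilde O(\kappa K/L)$. Assume $L\ge J$, and let $B$ be the bad set at the start of Step 4.

Apply Lemma 3(b) to the uniform distribution on $B$. For some $G$ of size at most $n_2$, all but a $1/32$ fraction of $B$ lies in $Z_{n_2}(G,y_G)$ or in rows that are not $G$-clean. Repeat on the remainder. After at most $\Lambda$ repetitions, nothing remains.

The union of these containers is an expert $Z^*$, fixed before the scans of Step 4. By (5), it contains every entry of $B$ outside $\tilde O(n_2rD/L)=\tilde O(\kappa K/L)$ rows.

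**Step 4: decoding.** By (7) and (2), the scans produce at most $10\lambda_1+\Lambda$ hits. There are at most $Q$ interruptions, and hence at most $12\lambda_1$ alarms.

An entry outside $V_i$ is covered by less than an $\eta$ fraction of the weight. A stage with $k$ alarms therefore multiplies the total weight by at most $1+\eta k/s$. Initially the total weight is at most $e^{5r\Lambda^2n_2}=e^{J/16}$. At the end it is at most
$$\exp(J/16+12\eta\lambda_1/s)\le e^{J/8}.$$
The weight of $Z^*$ never decreases, and it doubles whenever $N_i(Z^*)\ge s$. This can happen in fewer than $J/4$ stages. Call the other stages *quiet*.

Let $B_i$ be the part of $(B\cap Z^*)\setminus V_i$ in rows that finish stage $i$. The set $(B\cap Z^*)\setminus V_i$ is determined before that stage. Every executed draw in it raises an alarm, whether or not the agent then leaves. By (2),
$$N_i(Z^*)\ge\frac{|B_i|\lfloor L/J\rfloor}{2D}-\Lambda.$$
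Since $s\ge\Lambda$ and $\lfloor L/J\rfloor\ge L/(2J)$, every quiet stage has $|B_i|\le8sJD/L$.

An entry of $B\cap Z^*$ that reaches Step 5 belongs to fewer than $J/4$ of the sets $V_i$. It therefore belongs to $B_i$ in at least $J/2$ quiet stages. By double counting, the number of such entries is at most
$$\frac{16sJD}{L}=O\Big(\frac{(\Lambda J+\eta\lambda_1)D}{L}\Big)=\tilde O\Big(\frac{rn_2K+r^2KQ/n_2}{L}\Big)=\tilde O\Big(\frac{r^{3/2}\sqrt Q\,K}{L}\Big).$$

Across all calls, we excluded $\tilde O(MK)$ events, each of probability at most $2e^{-\Lambda}$. This proves the proposition, and with it Theorem 5. ∎

### B.2 Proof of Theorem 6

**Parameters.** Let $Q'=\min\{Q,K\}$. Choose the largest $n\ge1$ such that $|I_3|^dn^{d^2}<Q'$.

If no such $n$ exists, then $Q'$ is bounded in terms of $d$. In that case take identical rows and no departures. The claim follows from [18, Theorem 15.2]: for $K$ unit-variance Gaussian arms with means in $[0,1]$ and $N\ge K-1$ pulls, the minimax regret is at least $\sqrt{(K-1)N}/27$.

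Otherwise $n^{2d(d+1)}=\Theta_d(Q')$. The construction then satisfies
$$|\mathcal L|=|I_1|^dn^{d^2}<Q,\qquad s_1\ge n^{d^2},\qquad s_2\ge1,\qquad K>\max\{F,2^{16}\}.$$
In particular, fewer than $Q$ agents can leave. Put
$$m=s_1s_2,\qquad c=\frac1{20dn^d},\qquad n_0=\Big\lceil\frac{T}{m|I_2|^d}\Big\rceil,\qquad\varepsilon=\sqrt{\frac c{4n_0}},\qquad R^*=\frac{\varepsilon T|\mathcal L|}{64|I_2|^d}.$$
Since $m|I_2|^d\le MK$ and $T\ge(MK)^6$, we have
$$n_0\le\frac{2T}{m|I_2|^d}\le\frac T2,\qquad\varepsilon\le\sqrt{\frac{MK}T}\le\frac1{4F}.$$
Thus all means lie in $[0,1]$.

Up to constants depending on $d$, we have $|\mathcal L|\asymp n^{2d^2+2d}$, $|I_2|^d\asymp n^{d^2+2d}$ and $m\asymp MKn^{-2d^2-4d}$. Consequently,
$$(R^*)^2\asymp\frac{c\,m\,T\,|\mathcal L|^2}{|I_2|^d}\asymp n^{d^2-3d}KMT\asymp(Q')^{\frac12-\frac2{d+1}}KMT.$$

It suffices to derive a contradiction from the following assumption: the algorithm has regret below $R^*$ on $\mu_0$ and on every $\mu_\pi$, for every choice of triggers. Let $\mathbb P_0$ and $\mathbb P_\pi$ be the corresponding laws, including the random triggers.

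**Step 1: the perturbation is visible only at triggers.** Let $e=(\alpha,b)$ and $\tilde e=(\tilde\alpha,\tilde b)$ be distinct links in $\pi$, and let $\tilde\beta$ be the arm type of $\tilde e$. The labels and $b$ determine $\alpha$, so $b\ne\tilde b$.

At the first index $i$ where $b$ and $\tilde b$ differ, both links use the same label. Hence $\alpha_i+p(b_i)=\tilde\alpha_i+p(\tilde b_i)$, which gives $\tilde\beta_i-\alpha_i=p(b_i)+p(\tilde b_i)$. By (1), $\Phi(\alpha,\tilde\beta)\ge1$.

Thus every perturbed entry, other than the triggers of $\pi$, has gap at least $1/(2F)-\varepsilon\ge1/(4F)$ under $\mu_\pi$. These entries are pulled at most $4FR^*$ times in expectation.

Let $\mathbb P'_\pi$ be the auxiliary law in which only the triggers of $\pi$ are raised by $2\varepsilon$. The chain rule for relative entropy and the bound $R^*\le\varepsilon TM$ give
$$\mathrm{KL}(\mathbb P_\pi\|\mathbb P'_\pi)\le2\varepsilon^2\cdot4FR^*\le\frac{8(MK)^{5/2}}{\sqrt T}\le\frac1{32}.$$
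By Pinsker's inequality,
$$\mathrm{TV}(\mathbb P_\pi,\mathbb P'_\pi)\le1/8.\tag{8}$$

**Step 2: independent choices of $\pi$ overlap little.** Put $k=n^d$. The labels sit on the internal nodes of a $k$-ary tree of depth $d$. For two independent labelings of such a tree of depth $j$, let $O_j$ count the leaves whose ancestors have the same labels in both.

Then $O_0=1$. For $j\ge1$, with probability $1/|I_2|$ the variable $O_j$ is a sum of $k$ independent copies of $O_{j-1}$. Otherwise it is zero. Since $ck\le1$ and $|I_2|\ge2k$, induction gives
$$\mathbb Ee^{cO_j}\le1+\frac{e^{ck}-1}{|I_2|}\le1+c\le e^c.$$

Fix a link $e$. Let $\pi$ and $\tilde\pi$ be independent, each conditioned to contain $e$. This conditioning fixes the labels along one path and leaves all other labels independent. There are $d(k-1)$ subtrees hanging off that path. Therefore $|\pi\cap\tilde\pi|$ is at most $1$ plus a sum of $d(k-1)$ independent variables, each distributed as some $O_j$. It follows that
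$$\mathbb Ee^{c|\pi\cap\tilde\pi|}\le e^{cdk}=e^{1/20}\le1+1/16.\tag{9}$$

**Step 3: the triggers reveal almost nothing.** Condition on the trigger locations. The departure rule ensures that each trigger is pulled at most $n_0$ times. The whole interaction is therefore a function of the first $n_0$ rewards of each trigger and of further independent randomness. That further randomness has the same law under $\mathbb P_0$ and every $\mathbb P'_\pi$.

Let $\rho_\pi$ be the likelihood ratio of these trigger rewards under $\mathbb P'_\pi$ relative to $\mathbb P_0$. For Gaussian rewards,
$$\mathbb E_0[\rho_\pi\rho_{\tilde\pi}]=\exp\big(4\varepsilon^2n_0|\pi\cap\tilde\pi|\big)=e^{c|\pi\cap\tilde\pi|}.$$
By (9), the mixture of the laws $\mathbb P'_\pi$, conditioned on $e\in\pi$, has $\chi^2$-divergence at most $1/16$ from $\mathbb P_0$. Its total variation distance from $\mathbb P_0$ is thus at most $1/8$.

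Let $\mathcal S_e$ be the event that $u_e$ never leaves. Averaging over trigger locations and using (8),
$$\mathbb E\big[\mathbb P_\pi(\mathcal S_e)\,\big|\,e\in\pi\big]\ge\mathbb P_0(\mathcal S_e)-1/4.\tag{10}$$

**Step 4: few agents leave under the baseline.** Call an entry *exhausted* once it has been pulled $n_0$ times. Under $\mu_0$, every pull in a cell costs $\varepsilon$. The expected number of exhausted cell entries is therefore at most $R^*/(\varepsilon n_0)$.

Fix a link $e$, and condition on all randomness except its trigger. Consider the run in which $e$ has no trigger. List the $j$ exhausted entries of its cell in chronological order.

The actual run agrees with this run until the trigger of $e$ is exhausted, which happens with probability $j/m$. The $i$-th listed entry is exhausted in the actual run with probability at least $1-(i-1)/m$. So the actual run exhausts at least $j/2$ entries of the cell in expectation. Summing over links,
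$$\mathbb E_0[\#\text{departures}]\le\frac{2R^*}{\varepsilon n_0m}\le\frac{|\mathcal L|}{32}.$$

Let $k_u$ be the number of triggers in row $u$. For a designated agent, $k_u$ is binomial with parameters $n^{d^2}$ and $1/s_1$, so its mean is at most $1$. For other agents it is zero. Hence $\mathbb E\sum_uk_u^2\le2|\mathcal L|$. By Cauchy–Schwarz,
$$\sum_{e\in\mathcal L}\big(1-\mathbb P_0(\mathcal S_e)\big)=\mathbb E_0\sum_{u\text{ leaves}}k_u\le\sqrt{\frac{|\mathcal L|}{32}\cdot2|\mathcal L|}=\frac{|\mathcal L|}4.\tag{11}$$

**Step 5: agents with hidden good arms stay and lose.** By Step 1, distinct links of $\pi$ have distinct agent types, and hence distinct agents. For $e\in\pi$, arm $a_e$ is better for $u_e$ than every other arm by at least $\varepsilon$. On $\mathcal S_e$, this agent incurs regret at least $\varepsilon(T-n_0)\ge\varepsilon T/2$.

Every link belongs to $\pi$ with probability $|I_2|^{-d}$. By (10) and (11), the regret averaged over $\pi$ and the triggers is at least
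$$\frac{\varepsilon T}{2|I_2|^d}\sum_{e\in\mathcal L}\Big(\mathbb P_0(\mathcal S_e)-\frac14\Big)\ge\frac{\varepsilon T|\mathcal L|}{4|I_2|^d}=16R^*.$$
This contradicts the assumption and proves the theorem. ∎
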